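# Model-Free Online Optimization of the Age of Information in a FCFS Queue with Hidden, Non-Stationary Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor on a shared link has to choose its update rate without seeing the competing traffic. The existing guarantee for learning the rate that minimizes the Age of Information (AoI) in this setting needs an explicit gradient formula, stationary Poisson background traffic, and a known range of stable rates. We remove all three requirements. We consider Poisson updates with i.i.d. light-tailed service times at a first-come first-served server, with immediate acknowledgments and background traffic that does not react to the sensor. We first prove that the mean AoI is strongly convex in the update rate, with a modulus that does not depend on the background traffic. We then give an algorithm that uses only the sensor's own timestamps. Over a known horizon $T$, its expected cumulative cost exceeds that of any admissible Poisson rate schedule of total variation $V$ by at most $(\log T)^{7+o(1)}(1+T^{1/3}V^{2/3})$. A schedule is admissible if it keeps a fixed margin from the ends of the search interval and, up to bursts of size $O(\log T)$, from the server capacity. The background traffic is otherwise arbitrary, and the search interval may contain unstable rates. For Poisson background traffic with a drifting rate and the same service law, the algorithm tracks the optimal rate with minimax error up to logarithmic factors. This holds even against estimators that know the AoI formula and observe the hidden traffic.

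## I. Introduction

Status updates for monitoring and control usually travel over links that carry other traffic as well. Their timeliness is measured by the *Age of Information* (AoI), the time since the newest received update was generated [2]. Under first-come first-served (FCFS) service, a higher update rate shortens the gaps between updates but lengthens the queue. The best rate therefore depends on traffic that the sensor cannot see.

Inoue, Mandjes and Ravner [1] learn this rate by estimating the finitely many unknowns in an explicit formula for the AoI gradient. For a shared FCFS queue they prove almost sure convergence, without a rate. They assume that the background stream is Poisson with constant rate, that its service law is known and equal to that of the updates, and that every rate in the search interval is stable. They test safeguards for an unknown stability region numerically and leave time-varying parameters open. Their experiments show a large advantage over finite-difference optimization. This raises two questions: how much of that advantage comes from the formula, and what can be achieved when no formula exists?

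Other work also suggests that fast learning needs a model. Tang et al. [3] learn age-optimal sampling for a generate-at-will channel, where the form of the optimal policy is known. For pricing a GI/GI/1 queue, Chen, Liu and Hong [4] obtain squared-logarithmic regret from a model-based gradient that uses the server's busy times, assuming stationarity, convexity and uniform stability. The model-free version of that problem has a regret bound of order $\sqrt T$ up to logarithms [5], and $\sqrt T$ is unavoidable for generic strongly convex optimization from noisy function values [6]. AoI regret under drifting channels is studied in [7], for channel selection without a shared queue.

We show that, for Poisson updates, the timestamps are enough. Two facts make this possible. First, the waiting-time term of the mean AoI equals a mean workload computed *with the latest update deleted*. This workload is a supermodular function of the arrival configuration, which gives convexity for every path of the background traffic. Second, the randomness of the Poisson stream supplies a gradient estimate for every such path, so the rate need not be perturbed.

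The main technical difficulty is overload. Without a known stability region, the algorithm may use rates at which the queue does not forget its past, and the gradient estimate is then unreliable. We suspend generation when a packet is overdue and report the largest possible gradient. We prove that this replacement errs in a direction that pays for the cost of the overload.

Under the assumptions of Section II, the contributions are as follows.

- We represent the mean AoI as $1/\lambda$ plus a convex function of the rate $\lambda$, for any stationary ergodic background traffic, and we give a transient version for every fixed traffic path (Theorem 1). This extends both convexity theorems of [1].
- We prove polylogarithmic regret against every admissible fixed rate, and regret $\tilde O(1+T^{1/3}V^{2/3})$ against every admissible schedule of variation $V$ (Theorem 2). The algorithm is not told $V$, the service law, or the stability region.
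- For a drifting version of the shared-queue example of [1], we determine the minimax tracking error up to logarithmic factors (Theorem 7). In that problem, the formula and a direct view of the hidden traffic are together worth at most a polylogarithmic factor.

Several tools are borrowed. The gradient estimate is the likelihood-ratio estimate of [8], [9]; a truncated version for non-stationary Markov systems appears in [10]. Supermodularity of the ordinary workload is classical [11]. A decomposition of the mean AoI for Poisson background traffic is given in [12]. The update rule is exponential weighting with fixed share [13], and its analysis follows Zhang, Zhao and Sugiyama [14]. The rate $T^{1/3}V^{2/3}$ for curved losses is due to Baby and Wang [15], and switching costs are treated in [16].

Section II gives the model and three examples. Section III presents the algorithm and the main theorem, and Section IV applies it to the examples. Section V concludes. The remaining proofs are in the appendices.

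## II. Model, problem statement, leading examples

### A. Information Update System

A unit-speed FCFS server with an infinite buffer is empty at time $0$. The *background traffic* is a locally finite measure $C$, where $C(s,t]$ is the work it brings during $(s,t]$. It may consist of packets, fluid, or both. We treat $C$ as deterministic. Random traffic that is independent of the sensor's randomness and service times is handled by conditioning.

The sensor generates *tagged* packets at times $\alpha_1<\alpha_2<\cdots$. Their service times are i.i.d. copies of $H$, with $h:=\mathbb E[H]\in(0,\infty)$. Let $U(s,t]$ be the total work arriving in $(s,t]$ minus $t-s$. The workload satisfies

$$W(t)=\max\Big\{W(s)+U(s,t],\ \sup_{s\le v\le t}U(v,t]\Big\},\qquad s\le t. \tag{1}$$

Packet $i$ has delay $D_i=W(\alpha_i)$ and inter-generation time $G_i=\alpha_i-\alpha_{i-1}$. We put $\alpha_0=D_0=0$.

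Let $B_t$ be the time since the latest generation. Packets are received in order, so the AoI is

$$A_t=B_t+\sum_{i\ge1}G_i\,\mathbf 1\{\alpha_i\le t<\alpha_i+D_i\}. \tag{2}$$

Accordingly, we charge to an interval $I$ the age

$$Y(I):=\int_I B_t\,\mathrm dt+\sum_{\alpha_i\in I}G_iD_i .$$

### B. Problem Statement

The sensor selects rates from an interval $\mathcal L=[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$ of length $\Delta>0$. It knows the horizon $T\ge3$ and learns of each reception of a tagged packet when it occurs. It observes nothing else.

As in [1], the rate $\lambda$ costs $\kappa(\lambda)$ per unit time. The function $\kappa$ is known, non-negative, non-decreasing, convex and continuously differentiable. An algorithm with rate $\lambda(t)$ has cost

$$Q_T:=\mathbb E\int_0^T\{A_t+\kappa(\lambda(t))\}\,\mathrm dt .$$

A *schedule* is a function $u:[0,T]\to\mathcal L$ of finite total variation $V(u)$. Let $Q_T^u$ be the cost when the updates form a Poisson process of intensity $u$. The *regret* against $u$ is $Q_T-Q_T^u$. The schedule may be chosen with knowledge of the service law and of the entire path $C$.

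**Assumption 1.**

(i) $\mathbb E[e^{\theta H}]<\infty$ for some $\theta>0$.

(ii) The schedule $u$ is *$(\sigma,\epsilon)$-admissible*, where $\sigma\ge0$ and $\epsilon\in(0,1)$. This means that $u$ takes values in $[\lambda_{\min}+\epsilon,\lambda_{\max}-\epsilon]$ and

$$C(s,t]+h\int_s^t u(v)\,\mathrm dv\le(1-\epsilon)(t-s)+\sigma,\qquad 0\le s\le t\le T. \tag{3}$$

Condition (3) is the burstiness constraint of network calculus [17]. It concerns only the benchmark. Other rates in $\mathcal L$ may overload the server.

### C. Examples

- *Example 1: Regulated traffic with no statistical model.* Let $C$ be any path with $C(s,t]\le\int_s^t\rho(v)\,\mathrm dv+\sigma$ for some load profile $\rho$. Then (3) holds whenever $\rho(t)+hu(t)\le1-\epsilon$ for all $t$. ⋄

- *Example 2: Stationary non-Poisson traffic.* Let $C$ be stationary and ergodic with load $\rho$. Suppose that for each $\delta>0$ there is $\theta>0$ with
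$$\sup_{t\ge0}\mathbb E\,e^{\theta\{C(0,t]-(\rho+\delta)t\}}<\infty. \tag{4}$$
This includes periodic traffic with a uniform phase. It also includes light-tailed compound Poisson traffic modulated by any finite irreducible Markov chain. ⋄

- *Example 3: Poisson traffic with a drifting rate.* Background packets have the service law of $H$ and arrive as a Poisson process of intensity $r(t)\in[0,\bar r]$, where $0<\bar rh<1$. Constant $r$ gives Example 2 of [1], and $r=0$ gives its Example 1. ⋄

## III. Proposed Method and its Regret

### A. Convexity for arbitrary background traffic

Write $S(j):=H_1+\cdots+H_j$ for a sum of $j$ independent service times. The following theorem needs only $h<\infty$ and is proved in Appendix A.

**Theorem 1.**

(i) *Fix any $C$, a time $s$, and any workload at $s$. Let tagged packets arrive after $s$ at Poisson rate $\lambda$, and treat $s$ as a generation time when computing $B_t$ and $G_i$. Let $W^\circ(t)$ be the workload without these packets. There are non-decreasing convex functions $\phi_t$ such that, for every interval $I\subset(s,s']$,*

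$$\mathbb E_\lambda[Y(I)]=\int_I\Big[\frac1\lambda+h+\phi_t(\lambda)-e^{-\lambda(t-s)}\Big(\frac1\lambda+h+W^\circ(t)\Big)\Big]\mathrm dt. \tag{5}$$

*If $N$ is the number of tagged packets in $(s,s']$, then*

$$\frac{\mathrm d}{\mathrm d\lambda}\mathbb E_\lambda[Y(I)]=\mathbb E_\lambda\Big[Y(I)\Big(\frac N\lambda-(s'-s)\Big)\Big]. \tag{6}$$

(ii) *Let $C$ be stationary and ergodic with load $\rho$, and let the updates form an independent Poisson process $N_\lambda$ of rate $\lambda$, where $\lambda h+\rho<1$. The stationary mean AoI is*

$$\mathbb E_\lambda[A]=\frac1\lambda+h+\mathbb E\sup_{v\ge0}\Big\{C(-v,0]-v+S\big((N_\lambda(-v,0]-1)^+\big)\Big\}. \tag{7}$$

*The last term is a non-decreasing convex function of $\lambda$ with values in $[0,\infty]$.*

The term $1/\lambda$ thus gives a lower bound on the curvature that the sensor knows in advance.

### B. The algorithm

The algorithm has two parameters, a timeout $b\ge1$ and a factor $\omega\ge1$. Put

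$$m:=\omega b,\qquad \Gamma:=\omega m^3,\qquad \eta:=\frac1{\omega\Gamma^2},\qquad \nu:=\frac m{2\lambda_{\max}^3}.$$

Time is divided into blocks $I_k:=((k-1)m,km]$, and $J_k:=I_{k-1}\cup I_k$. The algorithm maintains a probability density $p_k$ on $\mathcal L$ with mean $x_k$. The density $p_1$ is uniform, and $x_0:=x_1$.

**Algorithm 1.** For $k=1,2,\ldots$:

1. *Rate.* During $I_k$, draw candidate times at Poisson rate $\lambda_k:=x_{k-1}$.
2. *Gate.* Skip a candidate at time $t$ if some packet generated before $t-b$ has not yet been received. Otherwise, generate a packet.
3. *Gradient.* Put $\hat g_1=\hat g_2=0$. For $k\ge3$, *flag* block $k$ if a candidate in $J_k$ was skipped or a packet generated in $I_k$ has delay above $b$. For a flagged block put $\hat g_k:=\Gamma$. Otherwise let $N_k$ be the number of candidates in $J_k$, and let $\hat g_k$ be the projection onto $[-\Gamma,\Gamma]$ of
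$$Y(I_k)\,(N_k/\lambda_k-2m)+m\kappa'(\lambda_k).$$
4. *Update.* With $\ell_k(x):=\hat g_k\cdot(x-x_k)+\nu(x-x_k)^2$, put
$$p_{k+1}:=\Big(1-\frac1T\Big)\frac{p_ke^{-\eta\ell_k}}{z_k}+\frac{p_1}T,\qquad z_k:=\int_{\mathcal L}p_ke^{-\eta\ell_k}.$$

The value $\hat g_k$ is known by time $km+b$. It first affects the rate in block $k+2$, so the algorithm is causal. We put $\lambda(t):=\lambda_k$ on $I_k$, and we charge $\kappa(\lambda_k)$ even while candidates are being skipped.

### C. Main result

**Theorem 2.** *There are constants $K_0$ and $K$, depending only on $\epsilon$, $\mathcal L$, $\kappa$ and the law of $H$, with the following property. Suppose that Assumption 1 holds, $\omega\ge K_0$, and $b\ge K_0(\sigma+\log T)$. Then Algorithm 1 satisfies*

$$Q_T-Q_T^u\le K\Lambda\big(1+T^{1/3}V(u)^{2/3}\big),\qquad \Lambda:=\eta^{-1}\log T=\omega^9b^6\log T .$$

*Moreover, $\sup_{t\le T}A_t\le Kb$ with probability at least $1-T^{-20}$.*

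The *default tuning* is $\omega=\max\{1,\log\log T\}$ and $b=\omega\log T$. It uses no information about the system. For fixed $\epsilon$ and $\sigma=O(\log T)$, it meets the conditions for all large $T$ and gives $\Lambda=(\log T)^{7+o(1)}$.

The proof compares each block with a queue run at a constant rate and without the gate. Theorem 1 applies to that queue, and the comparison errors are controlled by the movement of the rates. We state three lemmas, proved in Appendix B, and then combine them.

From now on, $K$ denotes constants with the dependence stated in the theorem. The constant $K_0$ is chosen last and is sufficiently large. We write $n:=\lfloor T/m\rfloor$, $u_k:=u(km)$ and $\epsilon':=\epsilon\min\{1,1/(4h)\}$.

**A common probability space.** Let $\Pi$ be a unit-rate Poisson process of points $(t,y)\in(0,\infty)\times(0,\lambda_{\max}]$, each marked with an independent service time. A rate function $\lambda(\cdot)$ *selects* the points with $y\le\lambda(t)$. This constructs both the algorithm's candidates and the benchmark's packets.

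Let $\mathcal F_k$ be generated by $\Pi$ up to time $km$. Since $D_i=W(\alpha_i)$, the value $\hat g_k$ is $\mathcal F_k$-measurable. Hence $\lambda_k$ is $\mathcal F_{k-2}$-measurable, and $\Pi$ on $J_k$ is independent of $\mathcal F_{k-2}$.

For a suitable constant $K_1$, let $\mathcal G$ be the event that, for all $0\le s\le t\le T$:

- (G1) $C(s,t]$ plus the work selected by $u+\epsilon'$ in $(s,t]$ is at most $(1-\epsilon/2)(t-s)+b$.
- (G2) The number of points of $\Pi$ in $[s,t]$ and their total work are each at most $K_1(t-s+b)$.
- (G3) If $t-s\ge b$, then $(s,t)$ contains a point with $y\le\lambda_{\min}$.

Put $\bar w:=(2K_1+2)b/\epsilon$. We take $K_0$ so large that $\sigma\le b/2$ and $m\ge8\bar w/\epsilon$.

**Lemma 3.** *We have $\mathbb P(\mathcal G^c)\le T^{-20}$. On $\mathcal G$, Algorithm 1 has $W(t)\le\bar w$, $B_t\le2\bar w$ and $A_t\le3\bar w$ for all $t\le T$.*

**Frozen queues.** For $3\le k\le n$ and $\lambda\in\mathcal L$, the *frozen queue* starts at time $(k-2)m$ with workload $\min\{W((k-2)m),\bar w\}$. It is fed by $C$ and by all points selected by the constant rate $\lambda$. Let $Y_k(\lambda)$ be its value of $Y(I_k)$, computed as in Theorem 1(i), and let $N_k(\lambda)$ count its tagged packets in $J_k$. Define

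$$X_k(\lambda):=Y_k(\lambda)+m\kappa(\lambda),\qquad g_k(\lambda):=Y_k(\lambda)\Big(\frac{N_k(\lambda)}\lambda-2m\Big)+m\kappa'(\lambda).$$

Let $X_k^{\rm alg}$ and $X_k^u$ denote $Y(I_k)$ plus the generation cost on $I_k$, for the algorithm and the benchmark respectively.

Let $d_k$ be $|\lambda_k-\lambda_{k-1}|+|\lambda_{k-1}-\lambda_{k-2}|$ plus the variation of $u$ on $[(k-3)m,km]$. Let $E_k$ be the event that, in $J_k$, the rates $\lambda(\cdot)$ and $\lambda_k$ select different points, or the rates $u(\cdot)$ and $u_k$ do. Then

$$\mathbb P(E_k\mid\mathcal F_{k-2})\le2md_k. \tag{8}$$

The next lemma shows that flagging pays for overload.

**Lemma 4.** *On $\mathcal G$, for $3\le k\le n$,*

$$\big(X_k^{\rm alg}-X_k(\lambda_k)\big)^+\le\big(\hat g_k-g_k(\lambda_k)\big)(\lambda_k-u_k)+K\Gamma(\mathbf 1_{E_k}+d_k), \tag{9}$$

$$|X_k^u-X_k(u_k)|\le K\Gamma(\mathbf 1_{E_k}+d_k). \tag{10}$$

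The last lemma is deterministic.

**Lemma 5.** *Let $V:=V(u)\le T$. For any numbers $\hat g_k\in[-\Gamma,\Gamma]$,*

$$-\sum_{k=1}^n\ell_k(u_k)+\frac{\nu\omega\Gamma}{20}\sum_{k=1}^n|x_{k+1}-x_k|\le K\Lambda\big(1+T^{1/3}V^{2/3}\big).$$

*Proof of Theorem 2.* The bound on $A_t$ is part of Lemma 3. Since $A_t\le T$ always, we have both $Q_T\le KT^2$ and $Q_T\le KbT$. These settle the cases $T<3m$ and $V>T$, respectively. Assume therefore that $3m\le T$ and $V\le T$.

Put $f_k(\lambda):=\mathbb E[X_k(\lambda)\mid\mathcal F_{k-2}]$ and apply (5) with $s=(k-2)m$. For $t\in I_k$ we have $m\le t-s\le2m$ and $W^\circ(t)\le\bar w+\sigma\le m$. The integrated exponential term thus has second derivative at most $Km^4e^{-\lambda_{\min}m}\le2\nu$ in absolute value. The term $m/\lambda$ has second derivative at least $4\nu$. Hence $f_k(\lambda)-\nu\lambda^2$ is convex on $\mathcal L$.

By (6), $f_k'(\lambda)=\mathbb E[g_k(\lambda)\mid\mathcal F_{k-2}]$. Since $\lambda_k$ is $\mathcal F_{k-2}$-measurable,

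$$\mathbb E[X_k(\lambda_k)-X_k(u_k)]\le\mathbb E\big[g_k(\lambda_k)(\lambda_k-u_k)-\nu(\lambda_k-u_k)^2\big]. \tag{11}$$

We next control $\mathcal G^c$. Let $R$ be one plus the number and the total work of the points of $\Pi$ up to time $T$, so that $\mathbb E[R^4]\le KT^4$. Every block cost and every $|g_k(\lambda)|$ is at most $KT^3R^2$, and $\Gamma\le T^4$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $KT^{-5}$ to the expectation of each term in (9) and (10).

Define

$$e_k:=\mathbb E\big[(X_k^{\rm alg}-X_k(\lambda_k))^++X_k(\lambda_k)-X_k(u_k)\big].$$

Combining (8), (9) and (11) gives

$$e_k\le\mathbb E\big[\hat g_k\cdot(\lambda_k-u_k)-\nu(\lambda_k-u_k)^2\big]+Km\Gamma\,\mathbb E[d_k]+KT^{-5}.$$

The expression in brackets is at most $-\ell_k(u_k)+3\Gamma|x_k-x_{k-1}|$, because $\lambda_k=x_{k-1}$ and $\nu\Delta\le\Gamma$. Also, $\sum_kd_k\le2\sum_k|x_{k+1}-x_k|+3V$, and $\ell_k(u_k)\le Km$ for $k=1,2$. Therefore

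$$\sum_{k=3}^ne_k\le\mathbb E\Big[-\sum_{k=1}^n\ell_k(u_k)+Km\Gamma\sum_{k=1}^n|x_{k+1}-x_k|\Big]+Km\Gamma V+Km .$$

For large $K_0$ we have $Km\Gamma\le\nu\omega\Gamma/20$. Moreover, $m\Gamma\le\Lambda$ and $V\le T^{1/3}V^{2/3}$. Lemma 5 now yields

$$\sum_{k=3}^n\mathbb E[X_k(\lambda_k)-X_k(u_k)]\le\sum_{k=3}^ne_k\le K\Lambda\big(1+T^{1/3}V^{2/3}\big). \tag{12}$$

Finally, integrate (2) over $[0,T]$. On $\mathcal G$, all delays and inter-generation times are at most $m$, by Lemma 3 for the algorithm and by (G1) and (G3) for the benchmark. In both systems, the total cost therefore differs from the sum of the costs of blocks $3,\ldots,n$ by at most $Km^2$. Using (8) and (10),

$$Q_T-Q_T^u\le\sum_{k=3}^n\big(e_k+Km\Gamma\,\mathbb E[d_k]\big)+Km^2 .$$

The additional terms $Km\Gamma\,\mathbb E[d_k]$ only enlarge the constant $K$ in the bound on $\sum_ke_k$ above. Lemma 5 absorbs them in the same way, which proves the theorem. ∎

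## IV. Application of the Framework to Examples 1–3

Throughout this section, Assumption 1(i) holds and the default tuning is used.

### A. Example 1: Regulated traffic

Theorem 2 applies directly. Fix $\epsilon$, let $\sigma=O(\log T)$, and let $\rho$ be constant. The algorithm is then within $(\log T)^{7+o(1)}$ of the best fixed rate in hindsight, among the rates $\lambda\in[\lambda_{\min}+\epsilon,\lambda_{\max}-\epsilon]$ with $\lambda h+\rho\le1-\epsilon$. This holds for every traffic path that obeys the constraint.

### B. Example 2: Stationary non-Poisson traffic

**Proposition 6.** *In Example 2, for every fixed $\lambda\in(\lambda_{\min},\lambda_{\max})$ with $\lambda h+\rho<1$,*

$$Q_T\le T\{\mathbb E_\lambda[A]+\kappa(\lambda)\}+(\log T)^{7+o(1)} .$$

*In particular, this holds for the optimal stable rate if it lies in $(\lambda_{\min},\lambda_{\max})$.*

*Proof.* Choose $\epsilon$ with $\lambda h+\rho\le1-2\epsilon$ and $\lambda\in[\lambda_{\min}+\epsilon,\lambda_{\max}-\epsilon]$. Apply Markov's inequality to (4) with $\delta=\epsilon$, and take a union bound over intervals with integer endpoints. With probability at least $1-T^{-2}$, the constant schedule $\lambda$ is $(\sigma,\epsilon)$-admissible for some deterministic $\sigma=O(\log T)$.

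On this event, apply Theorem 2 conditionally on $C$. The complementary event contributes $O(1)$, since the cost is at most $KT^2$. Finally, the AoI of the benchmark, which starts empty and with $A_0=0$, is pathwise at most the stationary AoI under the same input. ∎

### C. Example 3: Poisson traffic with a drifting rate

Let $\kappa(\lambda)=c_\kappa\lambda$ with $c_\kappa\ge0$. For a constant background rate $r$ with $(\lambda+r)h<1$, the stationary objective is [1, Example 2]

$$Q(\lambda;r)=\frac{(\lambda+r)\mathbb E[H^2]}{2\{1-(\lambda+r)h\}}+h+\frac{rh}\lambda+\frac{1-(\lambda+r)h}{\lambda\zeta}+c_\kappa\lambda, \tag{13}$$

where $\zeta$ is the unique root in $[0,1]$ of $\zeta=\mathbb E[e^{-(\lambda+r-r\zeta)H}]$. This function diverges at both ends of the stability region, and it is strongly convex by Theorem 1. Let $\lambda_*(r)$ be its minimizer.

The *tracking error* of a rate process $\hat\lambda$ is

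$$\mathcal E(\hat\lambda,r):=\mathbb E\int_0^T\{\hat\lambda(t)-\lambda_*(r(t))\}^2\,\mathrm dt .$$

**Theorem 7.** *In Example 3, suppose that $\lambda_{\min}<\lambda_*(r)<\lambda_{\max}$ for all $r\in[0,\bar r]$. There are positive constants $c,K,T_0$, depending only on $\bar r$, $\mathcal L$, $c_\kappa$ and the law of $H$, such that the following holds for $T\ge T_0$ and $0\le V\le T$.*

(i) *The rates of Algorithm 1 satisfy*
$$\sup_{V(r)\le V}\mathcal E(\lambda,r)\le K\Lambda\big(1+T^{1/3}V^{2/3}\big).$$

(ii) *Let $\hat\lambda$ be any measurable function of all background arrival and service times in $[0,T]$ and of independent randomness. Then*
$$\sup_{V(r)\le V}\mathcal E(\hat\lambda,r)\ge c\big(1+T^{1/3}V^{2/3}\big).$$

The proof is in Appendix C. Part (ii) covers every online algorithm, including those that know $V$, the service law and formula (13). For $V=0$, part (i) shows that the time average of the rates estimates $\lambda_*$ with mean squared error at most $T^{-1}(\log T)^{7+o(1)}$, whether or not $\lambda_{\max}$ is stable.

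## V. Discussion and concluding remarks

For Poisson updates at a FCFS server, the structure needed for fast learning is present under every background traffic path. The curvature comes from the term $1/\lambda$, and the gradient comes from the sensor's own randomness. A timeout takes the place of knowledge of the stability region.

The results have the following limits.

- The benchmark consists of Poisson schedules. Periodic or state-dependent generation can achieve a lower age.
- The lower bound concerns the tracking error. We do not claim a matching lower bound on the regret.
- We need an exponential moment, whereas [1] needs only second or fourth moments in its FCFS examples. Its preemptive and generate-at-will examples are not covered here.
- The exponent $7$ has not been optimized, and the default tuning is asymptotic. We report no experiments, and a correct formula may well be much better at practical horizons.

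The optimal power of $\log T$, heavy-tailed service, and paths with several shared queues remain open.

## Appendix A. Proof of Theorem 1

Fix $t>s$, and let $w_0$ be the workload at $s$. Let $\xi$ be a finite configuration of points in $(s,t)$, counted with multiplicity. Let $\Psi(\xi)$ be the mean of $W(t)$, over the service times, when tagged packets arrive at the points of $\xi$. Numbering these packets backward from $t$, (1) gives

$$\Psi(\xi)=\mathbb E\sup_{s\le v\le t}\big\{w_0\mathbf 1\{v=s\}+C(v,t]-(t-v)+S(\xi(v,t])\big\}. \tag{14}$$

Let $\xi^-$ be $\xi$ with its latest point deleted, with $\emptyset^-=\emptyset$. Put $\Phi(\xi):=\Psi(\xi^-)$. For a function $F$ of configurations, write

$$\nabla^2_{x,y}F(\xi):=F(\xi+\delta_x+\delta_y)-F(\xi+\delta_x)-F(\xi+\delta_y)+F(\xi).$$

**Lemma 8.** *Adding a point does not decrease $\Phi$, and $\nabla^2_{x,y}\Phi\ge0$.*

*Proof.* By (14), $\Psi$ does not decrease when a point is added or moved later, because no count $\xi(v,t]$ decreases.

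We next show that $\nabla^2_{x,y}\Psi\ge0$. Let $x\le y$, and fix all service times, including those of the two new packets, $a_x$ and $a_y$. Split the supremum defining the workload for $\xi$ into the ranges $v<x$, $x\le v<y$ and $v\ge y$. Call the three suprema $M_1,M_2,M_3$, with $\sup\emptyset=-\infty$. Without the packet at $y$, adding the packet at $x$ raises the workload by

$$\big(M_1+a_x-\max\{M_1,M_2,M_3\}\big)^+ .$$

With the packet at $y$, the increase is the same expression with $M_3$ replaced by $M_3-a_y$. This is at least as large, as required.

Now consider $\Phi$. If $\xi=\emptyset$, then $\Phi(\delta_x)=\Phi(\delta_y)=\Phi(\emptyset)$, and

$$\nabla^2_{x,y}\Phi(\emptyset)=\Psi(\delta_x)-\Psi(\emptyset)\ge0 .$$

Otherwise, let $\tau$ be the latest point of $\xi$, and let $z$ be the median of $x,y,\tau$. Then

$$(\xi+\delta_x)^-=\xi^-+\delta_{x\wedge\tau},\qquad(\xi+\delta_y)^-=\xi^-+\delta_{y\wedge\tau},$$

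$$(\xi+\delta_x+\delta_y)^-=\xi^-+\delta_{x\wedge\tau}+\delta_z .$$

The first identity gives monotonicity. Since $z\ge y\wedge\tau$, we obtain

$$\nabla^2_{x,y}\Phi(\xi)\ge\nabla^2_{x\wedge\tau,\,y\wedge\tau}\Psi(\xi^-)\ge0. \qquad ∎$$

We now prove part (i). Let $N_\lambda$ be a Poisson process of rate $\lambda$ on a bounded interval $J$. If $F$ grows at most polynomially in the number of points, then

$$\mathbb E F(N_\lambda)=e^{-\lambda|J|}\sum_{j\ge0}\frac{\lambda^j}{j!}\int_{J^j}F(\delta_{t_1}+\cdots+\delta_{t_j})\,\mathrm dt_1\cdots\mathrm dt_j .$$

Termwise differentiation gives the standard identities

$$\frac{\mathrm d}{\mathrm d\lambda}\mathbb EF(N_\lambda)=\mathbb E\Big[F(N_\lambda)\Big(\frac{N_\lambda(J)}\lambda-|J|\Big)\Big]=\int_J\mathbb E[F(N_\lambda+\delta_x)-F(N_\lambda)]\,\mathrm dx .$$

The first identity, applied to $Y(I)$ averaged over the service times, is (6).

Put $\phi_t(\lambda):=\mathbb E\Phi(N_\lambda)$ with $J=(s,t)$. The second identity and Lemma 8 give $\phi_t'\ge0$. Applying the identity twice gives

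$$\phi_t''(\lambda)=\iint\mathbb E\big[\nabla^2_{x,y}\Phi(N_\lambda)\big]\,\mathrm dx\,\mathrm dy\ge0 .$$

It remains to prove (5). The Mecke formula [18] states that $\mathbb E\sum_{t\in N_\lambda}F(t,N_\lambda-\delta_t)=\lambda\int\mathbb EF(t,N_\lambda)\,\mathrm dt$ for $F\ge0$. It gives

$$\mathbb E\sum_{\alpha_i\in I}G_iD_i=\int_I\lambda\,\mathbb E\big[B_t\{h+\Psi(N_\lambda)\}\big]\,\mathrm dt,$$

where $\Psi$ is the function (14) for time $t$ and $N_\lambda$ is restricted to $(s,t)$.

We have $B_t=\int_0^{t-s}\mathbf 1\{N_\lambda(t-x,t)=0\}\,\mathrm dx$. Hence $\lambda\mathbb E[B_t]=1-e^{-\lambda(t-s)}$, and

$$\lambda\,\mathbb E[B_t\Psi(N_\lambda)]=\int_0^{t-s}\lambda e^{-\lambda x}\,\mathbb E\Psi\big(N_\lambda|_{(s,t-x)}\big)\,\mathrm dx=\phi_t(\lambda)-e^{-\lambda(t-s)}W^\circ(t).$$

The last equality follows by conditioning $\Phi(N_\lambda)$ on the position $t-x$ of the latest point. Adding $\int_I\mathbb E[B_t]\,\mathrm dt$ proves (5).

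For part (ii), stationarity and (2) give $\mathbb E[Y(I)]=|I|\,\mathbb E_\lambda[A]$. The preceding computation with $s=-\infty$ then yields (7). The last term of (7) is the increasing limit, as $s\to-\infty$, of $\phi_0(\lambda)$ with $w_0=0$, averaged over $C$. Averages and increasing limits preserve monotonicity and convexity. ∎

## Appendix B. Proofs of the Lemmas in Section III

*Proof of Lemma 3.* Choose $\theta>0$ so small that $\lambda_{\max}(\mathbb E[e^{\theta H}]-1-\theta h)\le\theta\epsilon/4$. By Chernoff's bound, the work selected by $u+\epsilon'$ in a given interval $(s,t]$ exceeds

$$h\int_s^t(u+\epsilon')+\frac\epsilon4(t-s)+\frac b4$$

with probability at most $e^{-\theta b/4}$. Take a union bound over endpoints in $\{0,1,\ldots,\lfloor T\rfloor,T\}$. Rounding general endpoints outward costs at most $K\le b/4$. Together with (3), $h\epsilon'\le\epsilon/4$ and $\sigma\le b/2$, this gives (G1).

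The same argument gives (G2) for a large enough $K_1$. Property (G3) fails with probability at most $(T+1)e^{-\lambda_{\min}(b-1)}$. Thus $\mathbb P(\mathcal G^c)\le KT^2e^{-b/K}\le T^{-20}$.

Now work on $\mathcal G$, and let $\alpha_i\le T$. Let $j$ be the last index with $\alpha_j<\alpha_i-b$, or $j=0$ if there is none. Packet $i$ passed the gate, so $D_j\le\alpha_i-\alpha_j$.

All tagged work in $(\alpha_j,\alpha_i]$ arrives during the last $b$ time units, so it is at most $2K_1b$ by (G2). By (1) and (3),

$$D_i\le\big(D_j-\epsilon(\alpha_i-\alpha_j)\big)^++\sigma+2K_1b\le(1-\epsilon)D_j+(2K_1+1)b .$$

Induction gives $D_i\le(2K_1+1)b/\epsilon$. Between tagged packets, the workload exceeds its value after the last one by at most $\sigma$. Hence $W\le\bar w$.

Within time $\bar w$ after the latest generation, every tagged packet has been received and the gate is open. By (G3), a candidate follows within a further time $b$. Thus $B_t\le\bar w+b\le2\bar w$. Finally, all packets generated by time $t-\bar w$ have been received by time $t$, so $A_t\le3\bar w$. ∎

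*Proof of Lemma 4.* On $\mathcal G$, (G2) bounds the workload and the number of packets of every frozen queue by $Km$. In each system considered, the inter-generation times of the packets in $I_k$ sum to at most $2m$. Thus

$$0\le X_k^{\rm alg},\ X_k^u,\ X_k(\lambda)\le Km^2,\qquad |g_k(\lambda)|\le Km^3\le\Gamma/2. \tag{15}$$

If $E_k$ occurs or $d_k>\epsilon'/2$, both claims follow from (15). Assume that neither is the case.

We first prove (10). The benchmark and the frozen queue at rate $u_k$ have the same input on $J_k$. This input obeys (G1), and both initial workloads are at most $\bar w$. For $t\in I_k$, the first term in (1), with $s=(k-2)m$, is therefore at most $\bar w+b-\epsilon m/2<0$. So the two workloads agree on $I_k$.

By (G3), both systems have a packet in $I_{k-1}$, so $B_t$ and $G_i$ also agree on $I_k$. The generation costs differ by at most $Kmd_k$. This proves (10).

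For (9), suppose first that block $k$ is not flagged. The algorithm's queue and the frozen queue at rate $\lambda_k$ then have the same initial workload and the same packets on $J_k$, one of which lies in $I_{k-1}$. By (15), the projection in step 3 is inactive. Hence $X_k^{\rm alg}=X_k(\lambda_k)$ and $\hat g_k=g_k(\lambda_k)$, and (9) holds.

Suppose next that block $k$ is flagged. We claim that

$$\lambda_k>u_k+\epsilon'/2. \tag{16}$$

If not, then $\lambda(t)\le u(t)+\epsilon'$ on $(s,km]$, where $s:=(k-3)m$. By (1) and (G1),

$$W(t)\le\max\{\bar w+b-\epsilon(t-s)/2,\ b\}=b,\qquad s+m/2\le t\le km .$$

Packets generated in this range have delay at most $b$. Earlier packets are received by time $s+m/2+\bar w\le(k-2)m$. So no candidate in $J_k$ is skipped, and no packet in $I_k$ has delay above $b$. This contradicts the flag and proves (16).

Now (15) and (16) give

$$\big(\hat g_k-g_k(\lambda_k)\big)(\lambda_k-u_k)\ge\Gamma\epsilon'/4\ge Km^2\ge X_k^{\rm alg},$$

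which implies (9). ∎

*Proof of Lemma 5.* For large $K_0$ we have, on $\mathcal L$,

$$|\ell_k(x)|\le2\Gamma|x-x_k|,\qquad \eta|\ell_k|\le1,\qquad \eta|\ell_k'|\le1,\qquad 4\eta\Gamma^2\le\nu/2 .$$

Let $s_k^2$ be the variance of $p_k$, so that $\int p_k\ell_k=\nu s_k^2$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$e^{-1}\le z_k\le1-\eta\nu s_k^2+4\eta^2\Gamma^2s_k^2\le1-\eta\nu s_k^2/2 .$$

Since $|e^{-y}-1|\le(e-1)|y|$ for $|y|\le1$, we also have

$$|x_{k+1}-x_k|\le\frac1{z_k}\Big|\int p_k(x)(x-x_k)\big(e^{-\eta\ell_k(x)}-1\big)\mathrm dx\Big|+\frac\Delta T\le10\eta\Gamma s_k^2+\frac\Delta T .$$

These two bounds give

$$-\eta^{-1}\log z_k\ge\frac{\nu s_k^2}2\ge\frac{\nu\omega\Gamma}{20}\Big(|x_{k+1}-x_k|-\frac\Delta T\Big). \tag{17}$$

Put $\psi_k:=\log(T\Delta p_k)$. The mixing in step 4 ensures that $\psi_k\ge0$. Each update raises $\sup|(\log p_k)'|$ by at most $1$, because adding a positive constant to a function does not increase its absolute logarithmic derivative. Hence $|(\log p_k)'|\le T$ for $k\le n+1$. As $p_k$ integrates to one, it follows that $p_k\le KT$, and so

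$$0\le\psi_k\le K\log T .$$

The update rule gives

$$-\eta\ell_k-\log z_k\le\psi_{k+1}-\psi_k+2/T .$$

For $\delta\in(0,\epsilon]$, let $q_k$ be the uniform density on $[u_k-\delta,u_k+\delta]$. Then

$$\int q_k\ell_k=\ell_k(u_k)+\frac{\nu\delta^2}3,\qquad \|q_k-q_{k-1}\|_1\le\frac{|u_k-u_{k-1}|}\delta .$$

Integrate the update inequality against $q_k$ and sum by parts. Since $n\nu\le KT$, this yields

$$\sum_{k=1}^n\big(-\ell_k(u_k)-\eta^{-1}\log z_k\big)\le KT\delta^2+K\Lambda(1+V/\delta).$$

Take $\delta=\epsilon\max\{(V/T)^{1/3},T^{-1/2}\}$ and insert (17). The terms $\Delta/T$ in (17) contribute at most $K\omega\Gamma\le K\Lambda$ in total. ∎

## Appendix C. Proof of Theorem 7

We first record the regularity of $\lambda_*$. The function $\zeta-\mathbb E[e^{-(\lambda+r-r\zeta)H}]$ has $\zeta$-derivative at least $1-rh>0$. By the analytic implicit function theorem, (13) is real analytic near every stable pair $(\lambda,r)$ with $\lambda>0$ and $r\ge0$. Theorem 1 gives $\partial_\lambda^2Q\ge2/\lambda^3$. A second application of the implicit function theorem shows that $\lambda_*$ is analytic on $[0,1/h)$. In particular, it is Lipschitz on $[0,\bar r]$.

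Since $0<\lambda_*(r)<1/h-r$, the function $\lambda_*$ is not constant. By analyticity, there is an interval $[r_0,r_1]\subset(0,\bar r]$ on which $|\lambda_*'|\ge c_1>0$.

**Part (i).** Put $u(t):=\lambda_*(r(t))$, so that $V(u)\le KV$. If $V(u)>T$, the claim is trivial because $\mathcal E\le\Delta^2T$. Assume that $V(u)\le T$.

By compactness, there is $\epsilon>0$, independent of $r(\cdot)$, such that $h(u+r)\le1-2\epsilon$ and $u\in[\lambda_{\min}+\epsilon,\lambda_{\max}-\epsilon]$. The Chernoff argument of Lemma 3 shows that $u$ is $(K\log T,\epsilon)$-admissible except with probability $T^{-20}$. The exceptional event contributes $O(1)$ by Cauchy–Schwarz, as in the proof of Theorem 2. Applying (12) conditionally on $C$ therefore gives

$$\sum_{k=3}^n\mathbb E\big[\bar f_k(\lambda_k)-\bar f_k(u_k)\big]\le K\Lambda\big(1+T^{1/3}V^{2/3}\big). \tag{18}$$

Here $\bar f_k(\lambda)$ is the conditional mean of $X_k(\lambda)$ given both $\Pi$ and the background traffic up to time $(k-2)m$. Averaging (5) over the background traffic in $J_k$ shows that $\bar f_k$ is convex on $\mathcal L$, since the conditional mean of $W^\circ(t)$ is at most $3m$.

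Let $v_k$ be the variation of $r$ on $[(k-2)m,km]$, and let $|\lambda-u_k|\le\epsilon'$. Couple the frozen queue at rate $\lambda$ with a stationary queue with rates $(\lambda,r(km))$, whose load is at most $1-\epsilon$. Give the stationary queue an independent past and the same tagged packets on $J_k$. Couple the background packets on $J_k$ so that they differ with probability at most $2mv_k$.

By Chernoff bounds, the following hold outside an event of conditional probability at most $T^{-20}$:

- The stationary workload at time $(k-2)m$ is at most $b$.
- The input of the stationary queue on $J_k$ obeys the bound in (G1).
- Both queues receive at most $Km$ work in $J_k$.
- There is a tagged packet in $I_{k-1}$.

In that case both block costs are at most $Km^2$. If the background packets agree, the two costs are equal, by the argument for (10). The stationary block cost has mean $mQ(\lambda;r(km))$, and both block costs have second moment at most $Km^4$. Hence

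$$\big|\bar f_k(\lambda)-mQ(\lambda;r(km))\big|\le a_k:=K(m^3v_k+1/T).$$

Strong convexity of $Q$ now gives

$$\bar f_k(\lambda)-\bar f_k(u_k)\ge2\nu(\lambda-u_k)^2-2a_k,\qquad |\lambda-u_k|\le\epsilon' .$$

For $|\lambda-u_k|>\epsilon'$, convexity of $\bar f_k$ gives the lower bound $(|\lambda-u_k|/\epsilon')(2\nu\epsilon'^2-2a_k)$. In both cases,

$$\bar f_k(\lambda)-\bar f_k(u_k)\ge\frac{2\nu\epsilon'}\Delta(\lambda-u_k)^2-\frac{2\Delta}{\epsilon'}a_k,\qquad\lambda\in\mathcal L .$$

Insert this in (18), and note that $\sum_ka_k\le K(m^3V+1)$. We obtain

$$\sum_{k=3}^nm\,\mathbb E[(\lambda_k-u_k)^2]\le K\Lambda\big(1+T^{1/3}V^{2/3}\big).$$

Replacing $u_k$ by $u(t)$ on $I_k$, and adding the first two blocks and the last incomplete one, costs at most $Km(1+V)$. This proves (i).

**Part (ii).** We use Assouad's hypercube argument [19]. Divide $[0,T]$ into $M:=\max\{1,\lceil T^{1/3}V^{2/3}\rceil\}$ segments of length $\tau:=T/M\ge1/2$. On each segment let $r$ equal $r_0$ or $r_0+\delta$, where $\delta:=c_0\tau^{-1/2}$ and

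$$c_0:=\min\{1,\ r_1-r_0,\ \sqrt{r_0}\}/\sqrt2 .$$

Each of these $2^M$ functions takes values in $[r_0,r_1]$. Each has variation at most

$$(M-1)\delta\le\sqrt2\,c_0(M-1)^{3/2}T^{-1/2}\le V .$$

Consider two such functions that differ on one segment. The laws of the observations have Kullback–Leibler divergence at most $\tau\delta^2/r_0\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

On that segment, the two targets differ by at least $c_1\delta$. At each time in the segment, the average of the two mean squared errors is therefore at least $(c_1\delta)^2/8$. Integrating over time and averaging over all $2^M$ functions gives

$$\sup_{V(r)\le V}\mathcal E(\hat\lambda,r)\ge\frac{T(c_1\delta)^2}8=\frac{c_0^2c_1^2}8\,M\ge c\big(1+T^{1/3}V^{2/3}\big). \qquad ∎$$

## References

[1] Y. Inoue, M. Mandjes, and L. Ravner, "Structure-aware online optimization of the age of information with unknown system statistics," arXiv:2610.13142, 2026.

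[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] H. Tang, Y. Chen, J. Wang, P. Yang, and L. Tassiulas, "Age optimal sampling under unknown delay statistics," arXiv:2202.13367.

[4] X. Chen, Y. Liu, and G. Hong, "An online learning approach to dynamic pricing and capacity sizing in service systems," arXiv:2009.02911.

[5] X. Chen, G. Hong, and Y. Liu, "Online learning and optimization for queues with unknown demand curve and service distribution," arXiv:2303.03399.

[6] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," *COLT*, 2013.

[7] X. Wang, J. Zhang, X. Cheng, and Y. Zhao, "Regret for age-of-information scheduling under non-stationary channels," arXiv:2611.39560, 2026.

[8] M. I. Reiman and A. Weiss, "Sensitivity analysis for simulations via likelihood ratios," *Operations Research*, vol. 37, 1989.

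[9] P. W. Glynn, "Likelihood ratio gradient estimation for stochastic systems," *Communications of the ACM*, vol. 33, 1990.

[10] R. Johari, T. Peng, and W. Xing, "Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator," arXiv:2506.05308.

[11] L. E. Meester and J. G. Shanthikumar, "Regularity of stochastic processes: A theory based on directional convexity," *Probability in the Engineering and Informational Sciences*, vol. 7, 1993.

[12] Y. Inoue and M. Mandjes, "Characterizing the age of information with multiple coexisting data streams," arXiv:2404.15623.

[13] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, 1998.

[14] Y.-J. Zhang, P. Zhao, and M. Sugiyama, "Non-stationary online learning for curved losses: Improved dynamic regret via mixability," *ICML*, 2025.

[15] D. Baby and Y.-X. Wang, "Optimal dynamic regret in exp-concave online learning," *COLT*, 2021.

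[16] "Smoothed online learning with strongly convex losses," arXiv:2612.24094, 2026.

[17] R. L. Cruz, "A calculus for network delay, Part I: Network elements in isolation," *IEEE Transactions on Information Theory*, vol. 37, 1991.

[18] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
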